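# Which exit costs give uniqueness in Mean Field Games of Controls with Dirichlet boundary conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mean-field games of controls in a bounded domain, with non-degenerate noise and bounded additive controls. An agent who reaches the boundary pays a cost that depends on the distribution of the agents still inside. We ask which exit and terminal costs guarantee uniqueness for every population-independent drift and every monotone, strictly convex Lagrangian.

In every dimension, the exit cost must be a function of the exit point plus a concave function of the surviving mass. In dimension at least two, this condition and one explicit inequality for the terminal cost are necessary and sufficient, and when they fail, suitable smooth data produce arbitrarily many equilibria. For Lipschitz costs, no running cost depending on the state distribution can restore the guarantee. We also exhibit two equilibria in a drift-free evacuation problem with a Lasry–Lions monotone exit cost.

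## 1. Introduction

**Context and literature review.** The standard criterion for uniqueness in mean-field games is the monotonicity condition of Lasry and Lions [11]. It extends to interactions through the controls [7, 10]. Examples of non-uniqueness in its absence are given in [1], and its limitations for games without noise are studied in [8].

For games with an absorbing boundary [5, 6], the cost paid on leaving is usually independent of the population. This is the case in the uniqueness theorems of Graber and Rosengartner [9], where the value function vanishes on the boundary. Tournament games are an exception. Bayraktar, Cvitanić and Zhang [2] reward the agents of a one-dimensional model according to their exit rank, and prove uniqueness in an explicitly solvable case and under a monotonicity condition. The idea of deriving such a condition from convexity of a rank-based reward comes from [2, 3].

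Bongini and Salvarani [4] study existence for a model with a general exit cost $\psi(x,m_t)$, which can describe congestion near a door. They leave uniqueness aside.

**Aim of the paper and main contributions.** We consider the game associated with the system

$$
\begin{cases}
\partial_t u+\sigma\Delta u-H(t,x,Du;\mu_t)=0 &\text{in }(0,T)\times\Omega,\\
\partial_t m-\sigma\Delta m-\operatorname{div}\big(D_pH(t,x,Du;\mu_t)\,m\big)=0 &\text{in }(0,T)\times\Omega,\\
\mu_t=(\mathrm{Id},\alpha^*(t,\cdot,Du;\mu_t))_\sharp m_t &\text{for }t\in(0,T),\\
m_0=\overline m,\quad u(T,x)=\Psi(x,m_T)&\text{in }\Omega,\\
m=0,\quad u(t,x)=\psi(x,m_t)&\text{on }(0,T)\times\partial\Omega .
\end{cases}\tag{1.1}
$$

In [4] a single function serves as both $\psi$ and $\Psi$. We ask for which pairs $(\psi,\Psi)$ the Lasry–Lions uniqueness theorem remains true. Write $|m|$ for the total mass of $m$. The answer involves two conditions.

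**(C1)** $\psi(x,m)=\psi_0(x)+g(|m|)$ for some continuous concave $g:[0,1]\to\mathbb R$.

**(C2)** With the same $g$, whenever $|m^1|\ge|m^0|$,
$$
\int_{\overline\Omega}\big(\Psi(x,m^1)-\Psi(x,m^0)\big)\,d(m^1-m^0)(x)\ \ge\ \int_{|m^0|}^{|m^1|}\big(g(|m^1|)-g(s)\big)\,ds .
$$

Together these conditions imply uniqueness in every dimension. Our main contribution is their necessity: (C1) in every dimension, and (C2) for $d\ge2$. Thus any dependence of the exit cost on *where* the other agents are gives several equilibria for suitable data. For Lipschitz costs this remains true after adding any prescribed continuous running cost $F(t,x,m)$, however strongly monotone. To our knowledge, neither this rigidity nor the threshold (C2) has been identified before.

The drift and the uncoupled part of the Lagrangian in these counterexamples are built from $(\psi,\Psi)$, so a particular model may have a unique equilibrium without satisfying the conditions. For $d=1$, we prove the necessity of (C2) only for two multiples of the same Dirac mass.

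**Derivation of the model.** An agent follows
$$dX_t=(b(t,X_t)+\alpha_t)\,dt+\sqrt{2\sigma}\,dW_t$$
until the exit time $\tau$ from $\Omega$. She pays $\mathcal L(t,X_t,\alpha_t;\mu_t)$ per unit time, and then $\psi(X_\tau,m_\tau)$ if $\tau\le T$ or $\Psi(X_T,m_T)$ otherwise. This leads to (1.1) with
$$H(t,x,p;\nu)=\max_{\alpha\in A}\{-p\cdot(b(t,x)+\alpha)-\mathcal L(t,x,\alpha;\nu)\},$$
where $\alpha^*$ is the maximizer. When two solutions are compared, the difference of their exit costs is integrated against the difference of their outgoing *fluxes*. Monotonicity of $\psi$ gives no sign to this term.

**Structure of the paper.** Section 2 states the assumptions and the main theorem. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats examples, and the Appendix proves a steering lemma.

## 2. Preliminaries and main assumptions

For a compact set $B$, let $\mathcal M_1(B)$ be the weak$^*$ compact space of nonnegative measures on $B$ of mass at most one. The following data are fixed throughout Sections 2–4.

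> **Assumptions (A)**
>
> (A1) $\Omega\subset\mathbb R^d$ is bounded, open and connected, with smooth boundary. Moreover $T,\sigma>0$, and $\overline m$ is a probability measure on $\Omega$.
>
> (A2) $A\subset\mathbb R^d$ is compact and convex, and contains $0$ in its interior.
>
> (A3) $\psi:\partial\Omega\times\mathcal M_1(\overline\Omega)\to\mathbb R$ and $\Psi:\overline\Omega\times\mathcal M_1(\overline\Omega)\to\mathbb R$ are continuous.

A pair $(b,\mathcal L)$ is *admissible* if:

- $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ is bounded, continuous and uniformly Lipschitz in $x$;
- $\mathcal L:[0,T]\times\overline\Omega\times A\times\mathcal M_1(\overline\Omega\times A)\to\mathbb R$ is continuous, strictly convex in $\alpha$, and satisfies
$$
\int\big(\mathcal L(t,x,\alpha;\nu^1)-\mathcal L(t,x,\alpha;\nu^2)\big)\,d(\nu^1-\nu^2)(x,\alpha)\ge0\quad\text{for all }t,\nu^1,\nu^2.\tag{2.1}
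$$

We use the weak formulation, as in [7]. Let $\xi\sim\overline m$ and a Brownian motion $W$ be independent, on their canonical space with law $\mathbb P$ and augmented filtration $(\mathcal F_t)$. Let
$$
dX_t=b(t,X_t)\,dt+\sqrt{2\sigma}\,dW_t,\qquad X_0=\xi,\tag{2.2}
$$
and set $\tau=\inf\{t\le T:X_t\notin\Omega\}$, with $\inf\emptyset=\infty$.

A *control* is an $A$-valued progressively measurable process $\alpha$. Let $Z^\alpha$ be the stochastic exponential of $(2\sigma)^{-1/2}\int\alpha\cdot dW$, and put $\mathbb P^\alpha=Z^\alpha_T\,\mathbb P$. Under $\mathbb P^\alpha$ the drift of $X$ is $b+\alpha$. Set
$$
m^\alpha_t=\mathbb P^\alpha(X_t\in\cdot\,,\ t<\tau),\qquad \mu^\alpha_t=\mathbb P^\alpha((X_t,\alpha_t)\in\cdot\,,\ t<\tau).
$$
The cost of playing $\alpha$ against a population playing $\beta$ is
$$
J(\alpha;\beta)=\mathbb E^\alpha\Big[\int_0^{\tau\wedge T}\mathcal L(t,X_t,\alpha_t;\mu^\beta_t)\,dt+1_{\{\tau\le T\}}\psi(X_\tau,m^\beta_\tau)+1_{\{\tau>T\}}\Psi(X_T,m_T^\beta)\Big].
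$$

The measures $\mathbb P^\alpha$, and hence the following bounds, do not depend on $b$.

**Lemma 2.1.** *Let $\kappa=\max_{a\in A}|a|^2/(2\sigma)$ and $\omega(h)=(e^{\kappa h}-1)^{1/2}$. For every control $\alpha$, every event $B$ and all $s\le t$,*
$$
e^{-\kappa T}\,\mathbb P(B)^2\le\mathbb P^\alpha(B)\le e^{\kappa T/2}\,\mathbb P(B)^{1/2},\tag{2.3}
$$
$$
\mathbb E\big[\,|Z^\alpha_t/Z^\alpha_s-1|\ \big|\ \mathcal F_s\big]\le\omega(t-s).\tag{2.4}
$$

*Proof.* The exponential formula gives $\mathbb E[(Z_t^\alpha/Z_s^\alpha)^2\mid\mathcal F_s]\le e^{\kappa(t-s)}$ and $\mathbb E[1/Z^\alpha_T]\le e^{\kappa T}$. Now apply the Cauchy–Schwarz inequality. ∎

**Definition 2.2.** A *Nash equilibrium* is a control $\alpha$ that minimizes $J(\cdot\,;\alpha)$. Controls that agree $dt\otimes\mathbb P$-a.e. on $\{t<\tau\}$ are identified.

By the usual verification argument, every classical solution of (1.1) defines a Nash equilibrium. All our statements refer to Definition 2.2.

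**Theorem 2.3 (Characterization of uniqueness).** *Let Assumptions (A) hold.*

*(i) If (C1) and (C2) hold, then every admissible pair $(b,\mathcal L)$ has at most one Nash equilibrium.*

*(ii) Let $d\ge2$. Suppose that (C1) fails, or that (C1) holds and (C2) fails. Then for every $n\ge1$ there are smooth compactly supported $b(t,x)$ and $\ell(t,x)$, and $\varepsilon>0$, such that the game with*
$$\mathcal L=\ell(t,x)+\varepsilon|\alpha|^2$$
*has at least $n+1$ Nash equilibria with distinct flows $(m_t)$.*

*(iii) Let $d=1$. Suppose that (C1) fails, or that (C1) holds and (C2) fails for two multiples of the same Dirac mass. Then the conclusion of (ii) holds with $n=1$.*

*(iv) Suppose that $\psi$ and $\Psi$ are also Lipschitz in $m$ for the total variation distance, uniformly in $x$. Let $F:[0,T]\times\overline\Omega\times\mathcal M_1(\overline\Omega)\to\mathbb R$ be any continuous function. Then (ii) and (iii) hold with*
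$$
\mathcal L(t,x,\alpha;\nu)=F(t,x,\pi_{1\sharp}\nu)+\ell(t,x)+\varepsilon|\alpha|^2,\tag{2.5}
$$
*where $\pi_{1\sharp}\nu$ is the first marginal of $\nu$.*

## 3. Uniqueness of Nash equilibria

For $a,c\in[0,1]$, set
$$R_g(a,c)=\int_{a\wedge c}^{a\vee c}\big(g(a\vee c)-g(s)\big)\,ds.$$

**Lemma 3.1.** *Let $g$ be continuous and concave. Let $M^1,M^2:[0,T]\to[0,1]$ be continuous and nonincreasing, with $M^1_0=M^2_0$. Then*
$$
\int_0^T\big(g(M^1_t)-g(M^2_t)\big)\,d(M^1_t-M^2_t)\le R_g(M_T^1,M_T^2).
$$

*Proof.* The Bernstein polynomials of $g$ are concave and converge uniformly, so we may assume that $g$ is smooth. Then $R_g$ is $C^1$ and vanishes, together with its gradient, on the diagonal. On $\{a\ge c\}$,
$$
dR_g-(g(a)-g(c))(da-dc)=\big[g'(a)(a-c)-g(a)+g(c)\big]\,da .
$$
The bracket is nonpositive by concavity, and the symmetric identity holds on $\{c\ge a\}$. Integrate along $(M^1,M^2)$, where $da\le0$ and $dc\le0$. ∎

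*Proof of Theorem 2.3(i).* Let $\alpha^1,\alpha^2$ be equilibria, with flows $m^i,\mu^i$. The functions $M^i_t=|m^i_t|=\mathbb P^{\alpha^i}(\tau>t)$ start at $1$. They are continuous because $\mathbb P(X_t\in\partial\Omega)=0$. The sum
$$
\big[J(\alpha^1;\alpha^1)-J(\alpha^2;\alpha^1)\big]+\big[J(\alpha^2;\alpha^2)-J(\alpha^1;\alpha^2)\big]
$$
equals
$$
\begin{aligned}
&\int_0^T\!\!\int\big(\mathcal L(t,\cdot\,;\mu^1_t)-\mathcal L(t,\cdot\,;\mu^2_t)\big)\,d(\mu_t^1-\mu_t^2)\,dt-\int_0^T\big(g(M^1)-g(M^2)\big)\,d(M^1-M^2)\\
&\qquad+\int\big(\Psi(\cdot,m^1_T)-\Psi(\cdot,m^2_T)\big)\,d(m_T^1-m_T^2).
\end{aligned}
$$
This is nonnegative by (2.1), Lemma 3.1 and (C2). Each of the two brackets is nonpositive, so both vanish. Hence $\alpha^2$ also minimizes $J(\cdot\,;\alpha^1)$.

Consider the control
$$
\bar\alpha=\frac{Z^{\alpha^1}\alpha^1+Z^{\alpha^2}\alpha^2}{Z^{\alpha^1}+Z^{\alpha^2}},\qquad\text{for which}\qquad Z^{\bar\alpha}=\tfrac12\big(Z^{\alpha^1}+Z^{\alpha^2}\big).\tag{3.1}
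$$
The running part of $J(\alpha;\alpha^1)$ is
$$\mathbb E\int_0^T 1_{\{t<\tau\}}Z_t^\alpha\,\mathcal L(t,X_t,\alpha_t;\mu^1_t)\,dt,$$
and the remaining part is linear in $Z^\alpha_T$. By strict convexity, $\bar\alpha$ costs less than the minimum unless $\alpha^1=\alpha^2$ a.e. on $\{t<\tau\}$. ∎

## 4. Multiplicity of Nash equilibria

We first turn a failure of (C1) or (C2) into a choice between two ways of leaving the domain, in which each option becomes relatively cheaper when everybody takes it. We then build a drift that leaves the agents essentially this choice and no other.

### 4.1. Evacuation plans

**Definition 4.1.** An *evacuation plan* consists of the following data.

- Groups $k=1,\dots,K$ with weights $w_k>0$. Each group is *neutral*, of *side 0* or of *side 1*. Each side has total weight $w\in(0,1]$, and the neutral groups have total weight $1-w$.
- An integer $0\le K_0\le K$ and, for each $k\le K_0$, a door $x_k\in\partial\Omega$ and waiting points $y_{kl}\in\Omega$ for $l\ge k$.
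- Final points $y_l\in\Omega$ for $l>K_0$.

The groups $1,\dots,K_0$ leave in this order. Group $k$ leaves gradually through $x_k$ while each group $l\ge k$ waits at $y_{kl}$. The other groups end at their final points.

If $d=1$, we also require that the groups can be listed from left to right in the pattern neutral, side 0, side 1, neutral, where the neutral blocks may be empty. At each step the waiting or final points must be nondecreasing along this list. Each departing group must be the leftmost remaining one if it uses the left door, and the rightmost if it uses the right door.

Suppose that a fraction $p$ of the non-neutral agents chooses side 1. The mass $w_k(p)$ of group $k$ is then $w_k$, $(1-p)w_k$ or $pw_k$, according to whether it is neutral, of side 0 or of side 1. Define its average cost by
$$
c_k(p)=\begin{cases}\displaystyle\int_0^1\psi\Big(x_k,\ \theta w_k(p)\delta_{y_{kk}}+\sum_{l>k}w_l(p)\delta_{y_{kl}}\Big)d\theta,&k\le K_0,\\[2mm]
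\displaystyle\Psi\Big(y_k,\sum_{l>K_0}w_l(p)\delta_{y_l}\Big),&k>K_0,\end{cases}
$$
and put
$$
\Lambda(p)=\sum_{k\text{ of side }1}w_kc_k(p)-\sum_{k\text{ of side }0}w_kc_k(p).
$$
The function $\Lambda$ is continuous, and it is Lipschitz under the hypothesis of Theorem 2.3(iv). Moreover,
$$
\sum_kw_k(p')c_k(p)=\sum_kw_k(0)c_k(p)+p'\Lambda(p).\tag{4.1}
$$

**Proposition 4.2.** *Suppose that $\Lambda(1)\ge\Lambda(0)$ for every evacuation plan. Then (C1) holds. Condition (C2) holds for all pairs if $d\ge2$, and for multiples of the same Dirac mass if $d=1$.*

*Proof.* Groups of weight zero are omitted from the plans below.

*Step 1: (C1) for $d\ge2$.* Take $x,x'\in\partial\Omega$ and $y,y'\in\Omega$. Take finitely supported measures $\nu,\nu'$ on $\Omega$ with $|\nu'|\le|\nu|$, and let $0<w\le1-|\nu|$. Each side is a single group of weight $w$. Divide the neutral weight into finitely many groups so that the following plan is possible.

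1. Neutral groups of total weight $1-w-|\nu|$ leave.
2. Side 0 leaves through $x$. Both sides wait at $y$, and the neutral groups form $\nu$.
3. Neutral groups of total weight $|\nu|-|\nu'|$ leave.
4. Side 1 leaves through $x'$. It waits at $y'$, and the neutral groups form $\nu'$.

Put $f(s)=\psi(x,\nu+s\delta_y)$ and $\tilde f(s)=\psi(x',\nu'+s\delta_{y'})$. Then
$$\Lambda(p)=w\int_0^1\big[\tilde f(\theta pw)-f(pw+\theta(1-p)w)\big]\,d\theta.$$
Apply the hypothesis with $\nu+s\delta_y$ and $\nu'+s\delta_{y'}$ in place of $\nu$ and $\nu'$. For $s+w\le 1-|\nu|$, this gives
$$
\int_0^1\big[\tilde f(s+\theta w)-\tilde f(s)\big]\,d\theta\ \ge\ \int_0^1\big[f(s+w)-f(s+\theta w)\big]\,d\theta.\tag{4.2}
$$
For continuous $f$ we have $\int_0^a[f(s+r)-f(s)]\,ds=r(f(a)-f(0))+o(r)$. Integrate (4.2) over $s\in[0,a]$, divide by $w/2$ and let $w\to0$. We obtain
$$
\psi(x',\nu'+a\delta_{y'})-\psi(x',\nu')\ \ge\ \psi(x,\nu+a\delta_y)-\psi(x,\nu),\tag{4.3}
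$$
first for $a<1-|\nu|$ and then, by continuity, for $a\le1-|\nu|$.

When $|\nu'|=|\nu|$ the two sets of data can be exchanged, so (4.3) is an equality. Fix $x_*\in\partial\Omega$ and $y_*\in\Omega$, and set $g(s)=\psi(x_*,s\delta_{y_*})-\psi(x_*,0)$. Then
$$\psi(x,\nu+a\delta_y)-\psi(x,\nu)=g(|\nu|+a)-g(|\nu|).$$
Adding one atom at a time gives $\psi(x,m)=\psi(x,0)+g(|m|)$ for finitely supported $m$, and density extends this to all $m$. By (4.3) the increments of $g$ are nonincreasing, so $g$ is concave.

*Step 2: (C1) for $d=1$.* Write $\Omega=(x_-,x_+)$. The plan of Step 1 satisfies the order requirement if $x=x'=x_-$, the measure $\nu$ is supported in $[y,x_+)$, and $\nu'$ is supported in $[y',x_+)$. Indeed, we list the neutral groups last and let them leave through $x_+$, starting from the right.

Adding atoms from right to left, we find that $\psi(x_-,m)=\psi(x_-,0)+g_-(|m|)$ with $g_-$ concave. By reflection, the same holds at $x_+$ with a concave function $g_+$.

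To compare the doors, let each side consist of a departing group of weight $r$ and a staying group of weight $s$. Take all waiting and final points equal to $y$, and list the groups as

> neutral, side 0 departing, side 0 staying, side 1 staying, side 1 departing.

The neutral group and then the departing group of side 0 leave through $x_-$. Then the departing group of side 1 leaves through $x_+$. The staying groups have total mass $s$ for every $p$, and their contributions to $\Lambda$ cancel. We obtain (4.2) with $r$ in place of $w$, and with $f=g_-$ and $\tilde f=g_+$. As before, this gives $g_+\ge g_-$. Reflection gives the reverse inequality.

*Step 3: (C2).* Let $m^0,m^1$ be finitely supported in $\Omega$, with $a=|m^1|>0$ and $c=|m^0|\le a$. A neutral group of weight $1-a$ leaves first. Side 1 consists of staying groups that form $m^1$. Side 0 consists of staying groups that form $m^0$, and one group of weight $a-c$ that leaves through a door $x$. By (C1), the cost of this last group is
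$$\psi_0(x)+\int_0^1g\big(pa+(1-p)(c+\theta(a-c))\big)\,d\theta.$$
Therefore
$$
\Lambda(1)-\Lambda(0)=\int\big(\Psi(\cdot,m^1)-\Psi(\cdot,m^0)\big)\,d(m^1-m^0)-R_g(a,c).
$$
If $d=1$, the order requirement can be met when $m^0=c\delta_y$ and $m^1=a\delta_y$. In both cases we conclude by continuity. ∎

### 4.2. Steering and random draws

Let $U,V$ be $\Omega$-valued random variables, with $U$ being $\mathcal F_s$-measurable. We write $U\rightsquigarrow V$ on $[s,s']$ if, for every $\delta>0$, there are $\delta'>0$ and $b\in C_c^\infty((s,s')\times\mathbb R^d;\mathbb R^d)$ with the following property. Every solution of the equation in (2.2) on $[s,s']$ with $\mathbb P(|X_s-U|>\delta')\le\delta'$ satisfies
$$
\mathbb P\big(X_t\in\Omega\text{ for all }t\in[s,s'],\ |X_{s'}-V|\le\delta\big)\ge1-\delta .
$$
These relations can be concatenated by choosing the tolerances backwards in time. The tolerances at intermediate times can be made as small as we wish.

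Next we generate randomness without losing mass. Let $\varphi>0$ be the principal Dirichlet eigenfunction of the ball $B(0,\sqrt h)$, and let
$$dY_t=2\sigma\nabla\log\varphi(Y_t)\,dt+\sqrt{2\sigma}\,dW_t,\qquad Y_s=0.$$
This is the classical Brownian motion conditioned to stay in the ball [12]. It never reaches the boundary, since its generator maps $1/\varphi$ to a constant multiple of $1/\varphi$. By Girsanov's theorem and localization, $Y_{s+h}$ has a density.

Let $\Upsilon$ be the image of the first coordinate of $Y_{s+h}$ under its own distribution function. We call $\Upsilon$ the *draw of duration $h$ at time $s$*. Under $\mathbb P$ it is uniform on $(0,1)$ and independent of $\mathcal F_s$.

**Lemma 4.3.** *Let $s<s'$.*

*(a) Finitely many smooth curves $\gamma_j:[s,s']\to\mathbb R^d$ can be made pairwise distinct at every time by arbitrarily small translations, provided that $d\ge2$, or that $d=1$ and $\gamma_1\le\gamma_2\le\cdots$.*

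*(b) Suppose that the $\gamma_j$ are pairwise distinct at every time, and let $\delta>0$. There are $\delta'>0$, a drift $b\in C_c^\infty((s,s')\times\mathbb R^d;\mathbb R^d)$ and an event of probability at least $1-\delta$ on which, for every $j$,*
$$|X_s-\gamma_j(s)|\le\delta'\quad\Longrightarrow\quad\sup_{[s,s']}|X-\gamma_j|\le\delta .$$

*(c) Let $\Phi:\Omega\to\Omega$ take finitely many values and be a.s. constant in a neighborhood of $U$. If $d=1$, assume that $\Phi$ is nondecreasing. Then $U\rightsquigarrow\Phi(U)$ on $[s,s']$.*

*(d) Let $U=o_I$, where $I$ is $\mathcal F_s$-measurable with finitely many values, and the closed balls $\overline B(o_i,\sqrt h)\subset\Omega$ are disjoint. Let $\Upsilon$ be the draw of duration $h<s'-s$ at time $s$, and let $f_i:[0,1]\to\Omega$ be step functions. If $d=1$, assume that $(o_i,v)\mapsto f_i(v)$ is nondecreasing for the lexicographic order. Then $U\rightsquigarrow f_I(\Upsilon)$ on $[s,s']$.*

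The proof is in the Appendix.

We now measure how much an agent can influence a draw. For $z\in[0,1]$, let $B_z=\{\Upsilon>1-z\}$. Let $p_-(z)$ and $p_+(z)$ be the infimum and supremum of $\mathbb P^\alpha(B_z)$ over controls that vanish before $s$ and are adapted to the increments of $W$ after $s$. These numbers depend on $h$ but not on $s$.

**Lemma 4.4.** *Every control satisfies $p_-(z)\le\mathbb P^\alpha(B_z\mid\mathcal F_s)\le p_+(z)$. The functions $p_\pm$ are continuous, with $p_\pm(0)=0$ and $p_\pm(1)=1$. For $0<z<1$ there is $c(z)>0$, independent of $h\le T$, such that*
$$
0<p_-(z)\le z\le p_+(z)<1,\qquad c(z)\sqrt h\le p_+(z)-p_-(z)\le2\omega(h).
$$

*Proof.* The first assertion follows by freezing $(\xi,W|_{[0,s]})$. All the other assertions, except the lower bound on $p_+-p_-$, follow from Lemma 2.1 and the choice $\alpha=0$.

By Brownian scaling we may take $h=1$, provided that $A$ is replaced by $\sqrt hA$. Write $1_{B_z}=z+\int\chi\cdot dW$, where $\chi\not\equiv0$. Let $P(\theta)$ be the probability of $B_z$ under the control $\theta\chi/(1+|\chi|)$. Then $P(0)=z$ and
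$$P'(0)=(2\sigma)^{-1/2}\,\mathbb E\int\frac{|\chi|^2}{1+|\chi|}\,dt>0.$$
By (A2), this control is allowed for $\theta$ up to a fixed multiple of $\sqrt h$. This gives the lower bound. ∎

### 4.3. Realization of a plan

Fix a plan and $n\ge1$, with $n=1$ if $d=1$. Let $h\le T/4$ be so small that $\Omega$ contains $n+K$ disjoint closed balls of radius $\sqrt h$. Fix $z\in(0,1)$ and write $p_\pm=p_\pm(z)$. Finally, fix positive numbers $\pi_1,\dots,\pi_n$ with sum one, and real numbers $\lambda_1,\dots,\lambda_n$.

**Proposition 4.5.** *For every $\zeta>0$ there are smooth compactly supported $b,\ell$ and events $E_1,\dots,E_n$ with the following properties. Put $p_i(\alpha)=\mathbb P^\alpha(E_i)/w$ and $p(\alpha)=\sum_ip_i(\alpha)$.*

*(a) For every control, $p(\alpha)\in[0,1]$ and $\pi_ip_--\zeta\le p_i(\alpha)\le\pi_ip_++\zeta$.*

*(b) Given $v_i\in\{\pi_ip_-,\pi_ip_+\}$, every control can be modified on $[T-2h,T-h]$ so that $|p_i-v_i|\le\zeta$ for all $i$.*

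*(c) Let $J_\ell$ be the cost with Lagrangian $\ell(t,x)$. There are numbers $C(\beta)$ such that, for all $\alpha,\beta$,*
$$
\Big|J_\ell(\alpha;\beta)-C(\beta)-\sum_i\big(\Lambda(p(\beta))-\lambda_i\big)p_i(\alpha)\Big|\le\zeta .
$$

*(d) If $m^\alpha=m^\beta$, then $|p(\alpha)-p(\beta)|\le\zeta$.*

*Proof.* We use an integer $L$ and parameters $\eta,\delta>0$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in the controls, by choosing first $L$ large, then $\eta$ small, and then $\delta$ small. Set
$$t_1=T-3h,\qquad t_2=T-2h,\qquad t_3=T-2h/3,\qquad t_4=T-h/3.$$
Divide each group $k$ into *packets* $(k,1),\dots,(k,L)$.

*Step 1: three labels.* Each label is a step function of a draw, which may depend on the earlier labels.

- The *type* $I$ comes from the draw of duration $\eta$ at $t_1$. Under $\mathbb P$, it equals the neutral group $k$ with probability $w_k$, and an additional symbol $i\in\{1,\dots,n\}$ with probability $w\pi_i$.
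- The *side* is $S=1_{B_z}$, for the draw of duration $h$ at $t_2$.
- The *packet* $\Pi$ comes from the draw of duration $\eta$ at $t_3$. If $I$ is the neutral group $k$, each packet $(k,j)$ has conditional probability $1/L$. Otherwise, each packet $(k,j)$ with $k$ of side $S$ has conditional probability $w_k/(wL)$.

For $d=1$, we assign the values of each label in the left-to-right order of the plan.

Let $E_i=\{I=i,\ S=1\}$. By (2.4), a control changes the conditional probabilities of a draw of duration $\eta$ by at most $\omega(\eta)$. Together with Lemma 4.4, this proves (a) for small $\eta$. To prove (b), use on each event $\{I=i\}$ a control that nearly attains $p_-$ or $p_+$. The same bound gives
$$
\sum_{k,j}\Big|\mathbb P^\alpha(\Pi=(k,j))-\frac{w_k(p(\alpha))}L\Big|=o(1).\tag{4.4}
$$

*Step 2: a curve for each packet.* Divide $[t_4,T]$ into $K_0L+1$ slots. Assign the first $K_0L$ slots to the departing packets, in lexicographic order.

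In the first half of the slot of $(k,j)$, all remaining packets move inside $\Omega$ to the waiting points $y_{kl}$ of their groups. In the second half, packet $(k,j)$ moves inside $\Omega$ to $x_k$ while the others rest. It crosses the boundary along the normal and stops for good at a small fixed distance outside. In the last slot, the staying packets move inside $\Omega$ to their final points.

This defines smooth curves $\gamma_{k,j}$. For $d=1$, use linear interpolation with a common smooth time change, and let the outermost packet of a group leave first. The curves are then weakly ordered.

*Step 3: the drift.* Represent the values of $I$ by the centers of disjoint closed balls of radius $\sqrt h$ in $\Omega$. Put $I'=I$ if $I$ is neutral and $I'=(I,S)$ otherwise, and represent the values of $I'$ by distinct points $o_{I'}\in\Omega$. For $d=1$, choose both families of points in increasing order.

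Translate the curves $\gamma_{k,j}$ by less than $\delta/2$, as in Lemma 4.3(a). By Lemma 4.3(c) and (d), we can steer $\xi$ successively to:

1. a fixed point at time $t_1$;
2. the center representing $I$ at time $t_2$;
3. the point $o_{I'}$ at time $t_3$;
4. the initial point of the translated curve of $\Pi$ at time $t_4$.

On $[t_4,T]$ we apply Lemma 4.3(b). The result is a smooth compactly supported drift for which, with $\mathbb P$-probability at least $1-\delta$,
$$
\tau>t_4,\qquad|X_{t_3}-o_{I'}|\le\delta,\qquad\sup_{[t_4,T]}|X-\gamma_\Pi|\le\delta.\tag{4.5}
$$
By (2.3), this event has $\mathbb P^\alpha$-probability $1-O(\sqrt\delta)$, uniformly in $\alpha$. Hence $wp(\alpha)$ equals, up to $o(1)$, the $m^\alpha_{t_3}$-mass of a fixed small neighborhood of the points $o_{(i,1)}$. This proves (d).

*Step 4: the exit and terminal costs.* Let $\delta$ be small. On the event (4.5), an agent in a departing packet $(k,j)$ exits during the second half of its slot, at a point $x_k+o(1)$. An agent in a staying packet does not exit.

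By (4.4), throughout this half-slot $m_t^\beta$ is at bounded Lipschitz distance $o(1)$ from
$$
(1-j/L)\,w_k(p(\beta))\,\delta_{y_{kk}}+\sum_{l>k}w_l(p(\beta))\,\delta_{y_{kl}} .
$$
Likewise, $m_T^\beta$ is at distance $o(1)$ from $\sum_{l>K_0}w_l(p(\beta))\delta_{y_l}$.

The functions $\psi$ and $\Psi$ are uniformly continuous, and averaging over $j$ produces a Riemann sum for $c_k(p(\beta))$. By (4.4) and (4.1), the exit and terminal terms of $J(\alpha;\beta)$ therefore add up to
$$
\sum_kw_k(p(\alpha))\,c_k(p(\beta))+o(1)=C(\beta)+p(\alpha)\Lambda(p(\beta))+o(1).
$$

*Step 5: a toll.* Choose $f\in C_c^\infty(\Omega)$ equal to $-\lambda_i/w$ near each $o_{(i,1)}$, and to zero near the other points $o_{I'}$. Let $\ell(t,x)=r(t)f(x)$, where $r$ is a smooth probability density supported just before $t_3$.

With $b$ fixed, let $r$ concentrate at $t_3$. Then $\int_0^{\tau\wedge T}\ell(t,X_t)\,dt$ converges to $f(X_{t_3})1_{\{\tau\ge t_3\}}$ in $L^2(\mathbb P)$. The densities $Z^\alpha_T$ are bounded in $L^2$, so for a suitable $r$ the running cost is $-\sum_i\lambda_ip_i(\alpha)+o(1)$. This proves (c). ∎

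### 4.4. Proof of the multiplicity statements

Let $\mathcal Z=\{Z_T^\alpha:\alpha\text{ is a control}\}\subset L^2(\mathbb P)$.

**Lemma 4.6.** *Let $\mathcal L$ have the form (2.5), with $F,\ell$ continuous and $\varepsilon>0$. The set $\mathcal Z$ is convex and weakly compact. Let $\mathcal C\subset\mathcal Z$ be nonempty, closed and convex. Suppose that, whenever $Z_T^\beta\in\mathcal C$, every minimizer $\alpha$ of $J(\cdot\,;\beta)$ satisfies $Z_T^\alpha\in\mathcal C$. Then some Nash equilibrium has its density in $\mathcal C$.*

*Proof.* The set $\mathcal Z$ is bounded, and it is convex by the construction in (3.1). If $Z^{\alpha_k}_T$ converges in $L^2$, then the martingales $Z^{\alpha_k}$ and their integrands $Z^{\alpha_k}\alpha_k$ converge in $L^2(dt\otimes\mathbb P)$. If $Z$ is the limit martingale, the limit integrand lies in $Z_tA$ a.e., so $Z=Z^\alpha$ for some control $\alpha$. Thus $\mathcal Z$ is closed, hence weakly compact and metrizable.

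Extend the integral of $\varepsilon|\alpha|^2$ in $J$ to all of $[0,T]$. The resulting cost is
$$
\tilde J(\alpha;\beta)=\mathbb E[Z_T^\alpha G^\beta]+4\sigma\varepsilon\,\mathbb E[Z^\alpha_T\log Z^\alpha_T],
$$
where the uniformly bounded random variable $G^\beta$ collects all the other costs. We have
$$\tilde J(\alpha;\beta)\ge J(\alpha;\beta)=\tilde J(\alpha1_{[0,\tau)};\beta),$$
so every minimizer of $\tilde J$ minimizes $J$.

As a function of $Z^\alpha_T$, the cost $\tilde J$ is strictly convex and weakly lower semicontinuous. It therefore has a unique minimizer in $\mathcal Z$. If $Z_T^{\beta_k}\rightharpoonup Z_T^\beta$, then $m_t^{\beta_k}\to m_t^\beta$ for every $t$, and so $G^{\beta_k}\to G^\beta$ in $L^2$. It follows that the minimizer is a weakly continuous function of $Z_T^\beta$. This function maps $\mathcal C$ into itself, and the Schauder–Tychonoff theorem gives a fixed point. ∎

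*Proof of Theorem 2.3(ii)–(iv).* In cases (ii) and (iii), put $F=0$. By Proposition 4.2, there is a plan with $\Lambda(1)<\Lambda(0)$.

*Claim 1.* One can choose $h$ and $z$ as in Section 4.3, points $p_-=q_0<\dots<q_n=p_+$, numbers $\lambda_i$ and constants $\rho,\Gamma>0$ with the following properties. The intervals $[q_k-\rho,q_k+\rho]$ are disjoint and contained in $[0,1]$. For $|p-q_k|\le\rho$,
$$
\Lambda(p)-\lambda_i\le-\Gamma\ \text{ if }i\le k,\qquad\Lambda(p)-\lambda_i\ge\Gamma\ \text{ if }i>k.\tag{4.6}
$$
Finally,
$$
4h\,\omega(2h)\,\|F\|_\infty<\Gamma\rho.\tag{4.7}
$$

*Proof of Claim 1.* Suppose first that $F=0$, and fix any sufficiently small $h$. Let $q\in(0,1)$ be the largest point at which $\Lambda\ge(\Lambda(0)+\Lambda(1))/2$. By Lemma 4.4, there is $z$ with $p_-=q$. Since $p_+>q$, we have $\Lambda(p_+)<\Lambda(p_-)$.

The intermediate value theorem gives points $q_k$ with $\Lambda(q_0)>\dots>\Lambda(q_n)$. Take $\lambda_i\in(\Lambda(q_i),\Lambda(q_{i-1}))$, and then take $\rho$ and $\Gamma$ small.

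In case (iv), $\Lambda$ is Lipschitz, so $\Lambda'(z)$ exists and is negative for some $z\in(0,1)$. Take the $q_k$ equally spaced. By Lemma 4.4, their spacing $\Delta$ is of exact order $\sqrt h$, and they lie within $O(\sqrt h)$ of $z$. Set
$$\lambda_i=\Lambda\Big(\frac{q_{i-1}+q_i}2\Big),\qquad\rho=\frac\Delta4,\qquad\Gamma=\frac{|\Lambda'(z)|\,\Delta}8.$$
In the relevant range, $\Lambda(p)=\Lambda(z)+\Lambda'(z)(p-z)+o(\sqrt h)$. This gives (4.6) for small $h$. The product $\Gamma\rho$ is of order $h$, whereas the left side of (4.7) is $O(h^{3/2})$. ∎

Put $\pi_i=(q_i-q_{i-1})/(p_+-p_-)$. Take $b$ and $\ell$ from Proposition 4.5, and choose $\varepsilon>0$ with $\varepsilon T\max_{a\in A}|a|^2\le\zeta$. The sets
$$\mathcal C_k=\{Z_T^\alpha:\ |p(\alpha)-q_k|\le\rho\},\qquad k=0,\dots,n,$$
are closed and convex, because $p(\alpha)$ is linear in $Z_T^\alpha$.

*Claim 2.* For small $\zeta$, every $\mathcal C_k$ satisfies the hypotheses of Lemma 4.6.

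*Proof of Claim 2.* Let $v_i=\pi_ip_+$ for $i\le k$ and $v_i=\pi_ip_-$ for $i>k$. Then $\sum_iv_i=q_k$, so $\mathcal C_k$ is nonempty by Proposition 4.5(b).

Let $Z_T^\beta\in\mathcal C_k$ and let $\alpha$ minimize $J(\cdot\,;\beta)$. Let $\alpha'$ be the modification of $\alpha$ given by Proposition 4.5(b). The two controls agree before $T-2h$, so they incur the same expected cost from $F$ up to that time. By (2.4),
$$\mathbb E|Z_T^\alpha-Z_T^{\alpha'}|\le2\omega(2h).$$
Their total expected costs from $F$ therefore differ by at most $4h\,\omega(2h)\|F\|_\infty$.

Put $e_i=\Lambda(p(\beta))-\lambda_i$. The inequality $J(\alpha;\beta)\le J(\alpha';\beta)$ and Proposition 4.5(c) give
$$
\sum_ie_i\big(p_i(\alpha)-p_i(\alpha')\big)\le3\zeta+4h\,\omega(2h)\|F\|_\infty .
$$
On the other hand, (4.6) and Proposition 4.5(a) give
$$e_i\big(p_i(\alpha)-v_i\big)\ge\Gamma\,|p_i(\alpha)-v_i|-2|e_i|\,\zeta.$$
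Since $|e_i|\le2\|\Lambda\|_\infty$ and $|p_i(\alpha')-v_i|\le\zeta$, we conclude that
$$
\Gamma\,|p(\alpha)-q_k|\le\big(3+6n\|\Lambda\|_\infty\big)\zeta+4h\,\omega(2h)\|F\|_\infty .
$$
By (4.7), the right side is less than $\Gamma\rho$ for small $\zeta$. ∎

Lemma 4.6 now provides an equilibrium in each $\mathcal C_k$. If $\zeta$ is smaller than the gaps between the intervals $[q_k-\rho,q_k+\rho]$, their flows are distinct by Proposition 4.5(d). ∎

## 5. Modeling applications

### 5.1. Rank and congestion costs

We say that $(\psi,\Psi)$ *guarantees uniqueness* if every admissible pair $(b,\mathcal L)$ has at most one Nash equilibrium.

**Corollary 5.1.** *Let Assumptions (A) hold, in any dimension.*

*(a) The costs $\psi=\Psi=\psi_0(x)+g(|m|)$ guarantee uniqueness if and only if $g$ is concave and nondecreasing.*

*(b) For real constants $c_1,c_2$, the costs $\psi=c_1|m|$ and $\Psi=c_2|m|$ guarantee uniqueness if and only if $c_2\ge c_1/2$.*

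*(c) Let $\psi(x,m)=(Q*m)(x)$, where $Q$ is continuous and not constant on $\{x-y:x\in\partial\Omega,\ y\in\overline\Omega\}$. Then there is no $\Psi$ for which $(\psi,\Psi)$ guarantees uniqueness.*

*Proof.* In (a) and (b), condition (C2) involves only the masses, so Theorem 2.3 is an equivalence also for $d=1$.

In (a), condition (C2) reads $\int_c^a(g(s)-g(c))\,ds\ge0$ for all $c\le a$. A concave function has this property exactly when it is nondecreasing. In (b), it reads $c_2(a-c)^2\ge c_1(a-c)^2/2$. In (c), applying (C1) to $m=\delta_y$ and to $m=0$ would give $Q(x-y)=g(1)-g(0)$. ∎

Part (c) covers Gaussian kernels, although they are Lasry–Lions monotone. By Theorem 2.3(iv), adding any multiple of the running congestion cost $Q*m_t$ from the pedestrian model of [4] does not restore the guarantee.

### 5.2. Evacuation of a corridor

Multiplicity also occurs without a specially constructed drift. Take
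$$\Omega=(-3,4),\quad A=[-1,1],\quad T=6,\quad\overline m=\delta_0,\quad b=0,\quad\mathcal L=1+\varepsilon\alpha^2.$$
Let $k_0(x)=(4-x)/7$. Choose $k_1\in C_c^\infty((1,4))$ with $0\le k_1\le2$ and $k_1=2$ on $[2,3.9]$. Put $k=k_0/10+10k_1$ and
$$
\psi(x,m)=\Psi(x,m)=\tfrac12k_0(x)+k(x)\int k\,dm .
$$
This cost is nonnegative and Lasry–Lions monotone. It is the derivative of a convex quadratic functional of $m$.

**Proposition 5.2.** *For all sufficiently small $\sigma,\varepsilon>0$, there is one Nash equilibrium in which at least 90% of the agents leave on the left, and another in which at least 90% leave on the right.*

*Proof.* Here $o(1)$ refers to $\sigma+\varepsilon\to0$, uniformly in the controls. All costs are bounded, so we may ignore events of probability $o(1)$. In particular, we may assume that $|X_t-X_s|\le|t-s|+o(1)$ for all $s,t$.

Given $\beta$, set
$$\vartheta(t)=t+\tfrac12+\int k_1\,dm^\beta_t,\qquad V=\min_{[3,5]}\vartheta.$$
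By Itô's formula, $\vartheta$ is Lipschitz, uniformly in $\beta$ and $\sigma\le1$. Apart from the effort, which is $o(1)$, leaving at time $t$ costs $t$ on the right, and between $\vartheta(t)$ and $\vartheta(t)+0.01$ on the left. Hence a constant control $-3/t$, for a suitable $t\in[3,5]$, costs at most $V+0.01+o(1)$. The constant control $1$ costs $4+o(1)$.

Let $G_-$ be the event of leaving on the left without visiting $1$. Let $G_+$ be the event of leaving on the right by time $4.1$. The sets
$$\mathcal C_\pm=\{Z_T^\beta:\ \mathbb P^\beta(G_\pm)\ge0.9\}$$
are closed, convex and disjoint. They are nonempty, as the controls $\pm1$ show. Let $\alpha$ be a best reply to $\beta$.

Suppose that $Z_T^\beta\in\mathcal C_-$. Then $\int k_1\,dm^\beta_t\le0.2$, so $V\le3.7$. Paths in $G_-$ pay at least $V-o(1)$, and all other paths pay at least $4-o(1)$. Therefore $0.3\,\mathbb P^\alpha(G_-^c)\le0.01+o(1)$, and $Z^\alpha_T\in\mathcal C_-$.

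Suppose that $Z_T^\beta\in\mathcal C_+$. Paths in $G_+$ lie in $[2,3.9]$ during the time interval $[2.5,3.8]$, so $\int k_1\,dm_t^\beta\ge1.7$ on that interval. Thus $\vartheta\ge4.3$ on $[2.5,6]$. Paths in $G_+$ pay at least $4-o(1)$, and all other paths pay at least $4.1$. Therefore $\mathbb P^\alpha(G_+^c)=o(1)$, and $Z^\alpha_T\in\mathcal C_+$.

Lemma 4.6 applies to both sets. ∎

## 6. Appendix

*Proof of Lemma 4.3.* Multiplying a bounded Lipschitz drift by a cutoff that equals one except very near the endpoints of the time interval changes all paths by an arbitrarily small amount, by Gronwall's lemma. We may therefore ignore the requirement of compact support in time.

For $N>0$, set $O^N_t=\sqrt{2\sigma}\int_s^te^{-N(t-r)}dW_r$. Integration by parts gives
$$
\frac{O_t^N}{\sqrt{2\sigma}}=e^{-N(t-s)}(W_t-W_s)+N\int_s^te^{-N(t-r)}(W_t-W_r)\,dr .
$$
By uniform continuity of $W$, we have $\sup_{[s,s']}|O^N|\to0$ almost surely as $N\to\infty$.

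(a) If $d\ge2$, the range of each $\gamma_i-\gamma_j$ is Lebesgue negligible, so almost every choice of translations works. If $d=1$, use translations that increase strictly with $j$.

(b) Reduce $\delta$ so that the tubes $\{|x-\gamma_j(t)|\le2\delta\}$ are disjoint. Choose $b(t,x)=\dot\gamma_j(t)-N(x-\gamma_j(t))$ for $|x-\gamma_j(t)|\le\delta$. As long as $X$ stays in this smaller tube,
$$X_t-\gamma_j(t)=e^{-N(t-s)}(X_s-\gamma_j(s))+O_t^N.$$
Take $\delta'=\delta/4$, and take $N$ so large that $\sup|O^N|\le\delta/4$ with probability at least $1-\delta$.

(c) The set where $\Phi$ is locally constant is open and carries the law of $U$. Cover a compact subset of nearly full probability by cubes from a fine grid whose faces are null for this law, and shrink the cubes slightly. We obtain finitely many disjoint closed cubes $D_j\subset\Omega$, on each of which $\Phi$ is constant, with $\mathbb P(U\in\bigcup_j D_j)\ge1-\delta/4$.

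Let $s''$ be the midpoint of $[s,s']$. By connectedness and (a), there are smooth curves $\gamma_j:[s'',s']\to\Omega$, pairwise distinct at every time, that start in $D_j$ and end within $\delta/2$ of $\Phi(D_j)$. For $d=1$, use translated straight segments, which are ordered because $\Phi$ is nondecreasing.

On $[s'',s']$, track these curves by (b). On $[s,s'']$, use $b=-N(x-\gamma_j(s''))$ on disjoint convex neighborhoods of the cubes in $\Omega$. For large $N$, the formula in the proof of (b) shows that, with high probability, a solution starting sufficiently near $D_j$ stays in its neighborhood and ends as close to $\gamma_j(s'')$ as required.

(d) Choose $r<\sqrt h$ such that $\sup_{[s,s+h]}|Y|\le r$ with probability at least $1-\delta/2$. Let $b$ be smooth and compactly supported, and equal to $2\sigma\nabla\log\varphi(x-o_i)$ near each $\overline B(o_i,r)$. On that event, the solution starting from $U$ is $U+Y$. Gronwall's lemma then gives $U\rightsquigarrow U+Y_{s+h}$ on $[s,s+h]$.

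Since the balls are disjoint, $f_I(\Upsilon)=\Phi(U+Y_{s+h})$ for a map $\Phi$ with finitely many values, which can be taken nondecreasing if $d=1$. Almost surely $\Upsilon$ is not a jump point of any $f_i$, so $\Phi$ is a.s. constant near $U+Y_{s+h}$. Apply (c) on $[s+h,s']$. ∎
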